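\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[title]{appendix}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ov}[1]{\overline{#1}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact measure relaxations of small-noise data assimilation
for reaction-diffusion and Navier--Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Occupation measures turn an optimization problem constrained by a nonlinear
PDE into a linear program, whose value may be strictly lower. We construct a
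relaxation without such a gap for the least-squares estimation of an unknown
initial state from slightly noisy observations on an arbitrarily small open
set. We treat semilinear parabolic systems and the incompressible
Navier--Stokes equations on the torus, in dimension at most three, under
prescribed pointwise bounds on the solution and its derivatives. The relaxation
uses measures on finite-dimensional spaces and includes local energy and
momentum identities. We first prove that a measure-valued solution which is
concentrated on some open set is concentrated everywhere, on a solution of the
PDE. We then penalize the $H^4$ norm of the initial error with a small weight
$\alpha$. If the noise is at most $\sqrt\alpha$ and the true solution satisfies
the bounds strictly, the only solution of the linear program is the Dirac
measure on the unique global minimizer of the non-convex problem. This requires
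the observations to start at a positive time, and early enough when the
nonlinearity depends on the gradient. It requires no source condition and no
smallness of the solution or of the time horizon. With the constraints used in
earlier work, a gap can occur for arbitrarily small noise.
\end{abstract}

\section{Introduction}\label{sec:intro}

The moment-sum-of-squares (moment-SOS) hierarchy \cite{lasserre} approximates
linear programs on measures by semidefinite programs. Through occupation
measures it applies to the optimal control of ordinary differential equations
\cite{lhpt} and to optimization problems constrained by partial differential
equations (PDEs) \cite{khl}. For PDEs, the linear program may admit measures
that are not averages of solutions, and its value may then lie below the true
minimum. Whether this \emph{relaxation gap} vanishes was left open in
\cite[Remark 6]{khl}.

The gap vanishes for convex problems \cite{hkkr} and for a class of scalar
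variational problems \cite{kr}, and there are counterexamples outside these
classes \cite{kr,ft}. For scalar conservation laws, entropy inequalities force
the measures to concentrate on the entropy solution, also in the presence of
parameters \cite{mwhl,cmns}. For quasi-dissipative evolution equations, the gap
can be closed with measures supported on function spaces \cite{chms}. With
finite-dimensional supports, Lebarb\'e, Flayac, Fourni\'e, Henrion and Korda
\cite{lffhk} proved concentration for scalar reaction-diffusion equations with
prescribed initial and boundary data. In that setting the feasible set is a
single point. They proposed PDE-constrained optimization, and systems such as
the Navier--Stokes equations, as next steps.

We take both steps for \emph{variational data assimilation} \cite{ldt}. Here
the initial state is unknown, and it is estimated by regularized least squares
from observations on a small part of the domain. This problem is non-convex,
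and it may have several critical points \cite{cox}.

Our starting point is the dissipation identity that was added in \cite{lffhk}
in order to concentrate the time derivative. We observe that it also prevents
the variance of a measure-valued solution from disappearing in finite time. Its
local version and its spatial counterpart prevent the variance from staying
away from the observed region. With these linear constraints we obtain three
results, on the torus in dimension $n\le3$ and for solutions obeying prescribed
pointwise bounds.
\begin{itemize}
\item \emph{Concentration propagates} (Theorem \ref{thm:conc}). A
measure-valued solution that is concentrated on a nonempty open set is
concentrated everywhere, on a solution of the PDE. No initial condition is
imposed, and the existence of a solution is not assumed.
\item \emph{There is no gap for small noise} (Theorem \ref{thm:gap}). Suppose
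that the weight $\alpha$ of an $H^4$ penalty is small, that the noise is at most
$\sqrt\alpha$, and that the true solution satisfies the bounds strictly. Then
the linear program has a unique solution, which is the Dirac measure on the
global minimizer. The first observation time must be positive, and it must be
small if the nonlinearity depends on the gradient.
\item \emph{The earlier constraints do not suffice} (Proposition
\ref{prop:counter}). With those of \cite{lffhk}, both conclusions fail for
$\partial_ty-\Delta y=y^2$.
\end{itemize}

It is known that a stationary point with a small Lagrange multiplier is
globally optimal, both in PDE control \cite{adh} and for semidefinite
relaxations \cite{capt}. In regularization theory, the usual assumption to this
effect is a source condition with a small source element \cite{ekn}. A source
condition also underlies the lifting of \cite{aps}. Theorem \ref{thm:gap} needs
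none, and its multiplier may be much larger than $\alpha$. Carleman weights are
used in \cite{klibanov} to build a new functional that is convex on bounded
sets. We keep the least-squares functional itself. We know of no earlier
exactness result for this problem with measures on finite-dimensional spaces.

The analytic tools are classical for functions. They are the logarithmic
convexity of \cite{an,bt} and the Carleman estimate of \cite{fi}. See \cite{fl}
for unique continuation in fluids and \cite{nt} for logarithmic stability in
data assimilation. Using variations of the domain in place of a pointwise
equation goes back to Almgren's theory of multivalued functions, see
\cite{dls}. We show that these tools survive the relaxation. We then apply
logarithmic convexity twice, forward to the variance and backward to the
multiplier, and find that the variance decays faster than the multiplier grows.

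Section \ref{sec:notations} fixes notations and Section \ref{sec:problem}
states the optimization problem. Section \ref{sec:mv} defines the relaxation
and states the two theorems, which are proved in Sections \ref{sec:proof1} and
\ref{sec:proof2}. Section \ref{sec:occupation} discusses occupation measures
and the hierarchy, and Section \ref{sec:conclusion} concludes. Three technical
proofs are given in the appendices.

\section{Notations}\label{sec:notations}

Let $n\in\{1,2,3\}$, $\Omega=\R^n/(2\pi\mathbb Z)^n$, $T>0$ and
$Q=(0,T)\times\Omega$. The Euclidean norm of any array is denoted by $|\cdot|$.
We write $H^k=H^k(\Omega)$, with
$\|y\|_{H^k}^2=\sum_{j\le k}\|\nabla^jy\|_{L^2}^2$, and $H^{-k}$ for its dual.
Since $n\le 3$, we have $H^2\subset L^\infty$ and $H^{15/4}\subset C^2$.

A Young measure $\mu$ is a measurable family of probability measures
$\mu_{(t,x)}$ on a Euclidean space. We write $\av G(t,x)$ for the integral of
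$G$ against $\mu_{(t,x)}$. We say that $\mu$ has finite second moments if
$\av{|\cdot|^2}\in L^1(Q)$. For a Young measure $\mu^0$ parametrized by
$\Omega$ we write $\av G_0$. Integrals over $\Omega$ and subsets of $Q$ are
taken with respect to the Lebesgue measure. The constants $C$ never depend on
the measures, on the observations or on the regularization parameter.

\section{Problem formulation}\label{sec:problem}

We consider the equation
\begin{equation}\label{eq:pde}
\partial_ty-\Delta y=\PP f(t,x,y,\nabla y),\qquad \PP y=y\qquad\text{in }Q,
\end{equation}
for $y\colon Q\to\R^N$, in one of the following two cases.
\begin{description}
\item[(RD)] $\PP$ is the identity and $f$ is any smooth function. We set
$\xi^y=(y,\nabla y)$.
\item[(NS)] $N=n\in\{2,3\}$, $\PP$ is the orthogonal projection onto
divergence-free fields, and $f=g(t,x)-(y\cdot\nabla)y$ with $g$ smooth. We set
$\xi^y=(y,\nabla y,\nabla\curl y)$.
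\end{description}
In case (NS), the vorticity $v=\curl y$ satisfies
\begin{equation}\label{eq:vort}
\partial_tv-\Delta v=\curl g-(y\cdot\nabla)v+(v\cdot\nabla)y,\qquad
-\Delta y=\curl v.
\end{equation}
For $n=2$, $v$ is scalar, the term $(v\cdot\nabla)y$ is absent, and
$\curl v=(\partial_2v,-\partial_1v)$.

The a priori bounds are described by a compact convex set $\bm K$, which may be
arbitrarily large.

\begin{definition}[Admissible solution]
A solution $y\in L^2(0,T;H^5)\cap H^1(0,T;H^3)$ of \eqref{eq:pde} is
\emph{admissible} if $\xi^y(t,x)\in\bm K$ on $[0,T]\times\Omega$. It is
\emph{interior} if these values lie in the interior of $\bm K$.
\end{definition}

Such solutions belong to $C([0,T];H^4)$. Fix a nonempty open set
$\omega\subset\Omega$ and a time $t_0\in(0,T)$, and let
$\Obs=(t_0,T)\times\omega$. Given observations $y_d\in L^2(\Obs)$, a background
state $y_b\in H^4$ and $\alpha>0$, the data assimilation problem is
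\begin{equation}\label{eq:P}
\min_{y\text{ admissible}}\ J(y),\qquad
J(y)=\int_\Obs|y-y_d|^2+\alpha\|y(0)-y_b\|_{H^4}^2 .
\end{equation}

\begin{proposition}\label{prop:standard}
\begin{enumerate}
\item[(i)] Admissible solutions satisfy
$\sup_t\|y(t)\|_{H^4}\le C(1+\|y(0)\|_{H^4})$.
\item[(ii)] If there is an admissible solution, then \eqref{eq:P} has a
minimizer.
\item[(iii)] Let $y$ be interior. Every initial state in $\PP H^4$ close to
$y(0)$ generates an admissible solution. This solution is a $C^1$ function of
the initial state, and its derivative solves the linearized equation.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:standard}.
\end{proof}

An interior solution is called \emph{stationary} if the derivative of $J$ with
respect to the initial state vanishes there.

Let $\ov z$ denote the last argument of $f$, and let $L$ be the maximum of
$|\partial_{\ov z}f|$ over $[0,T]\times\Omega\times\bm K$. Theorem
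\ref{thm:gap} uses the following condition.

\begin{assumption}\label{ass:delay}
The first observation time satisfies $L^2t_0\le1/8$.
\end{assumption}

\begin{remark}
If $f$ does not depend on $\nabla y$, then $L=0$ and every $t_0\in(0,T)$ is
allowed. In case (NS), $L=\sqrt n\max_{\bm K}|y|$. The assumption does not
restrict $T$ or $\omega$, and for any $\bm K$ it holds when $t_0$ is small
enough.
\end{remark}

\section{Measure-valued solutions}\label{sec:mv}

The following identities are obtained by multiplying
$\varepsilon\partial_tu-\Delta u=F$ by $1$, $u$, $\nabla u$ and $\partial_tu$.
The variables $u_0$ and $\ov u$ stand for $\partial_tu$ and $\nabla u$.

\begin{definition}[Jet]\label{def:jet}
Let $\mu$ be a Young measure. Let $u,u_0,F$ be real-valued and $\ov u$ be
$\R^n$-valued functions, square integrable for $\ud\mu_{(t,x)}\ud x\ud t$. The
tuple $(u,u_0,\ov u,F)$ is a \emph{parabolic jet} if, with $\varepsilon=1$, the
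following hold in the sense of distributions on $Q$:
\begin{subequations}
\begin{gather}
\nabla\av u=\av{\ov u},\qquad \partial_t\av u=\av{u_0},\qquad
\varepsilon\av{u_0}-\dv\av{\ov u}=\av F,\label{eq:J1}\\
\nabla\av{u^2}=2\av{u\ov u},\qquad \partial_t\av{u^2}=2\av{uu_0},\label{eq:J2}\\
\av{\varepsilon uu_0+|\ov u|^2}-\dv\av{u\ov u}=\av{Fu},\label{eq:J3}\\
\varepsilon\av{u_0\ov u}-\dv\av{\ov u\otimes\ov u-\tfrac12|\ov u|^2I}
=\av{F\ov u},\label{eq:J4}\\
\av{u_0^2}+\tfrac12\partial_t\av{|\ov u|^2}-\dv\av{u_0\ov u}=\av{Fu_0}.
\label{eq:J5}
\end{gather}
\end{subequations}
The tuple $(u,\ov u,F)$ is an \emph{elliptic jet} if those identities that do
not contain $\partial_t$ hold with $\varepsilon=0$. We call $F$ the
\emph{source} of the jet.
\end{definition}

Every $u\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$ generates the parabolic jet
$(u,\partial_tu,\nabla u,\partial_tu-\Delta u)$. This follows from the product
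rule for smooth $u$, and then by density. Likewise, every $u\in L^2(0,T;H^2)$
generates an elliptic jet.

In case (RD), our Young measures have variables $(y,z_0,\ov z)$, standing for
$(y,\partial_ty,\nabla y)$, and we set $\xi=(y,\ov z)$. In case (NS), we add
variables $(v_0,\ov v)$, standing for $(\partial_tv,\nabla v)$, and we set
$\xi=(y,\ov z,\ov v)$. The vorticity $v$ is then a linear function of $\ov z$.
The right-hand sides of \eqref{eq:vort} are smooth functions of $(t,x,\xi)$,
which we denote by $f^v$ and $f^y$.

\begin{definition}[Local emv solution]\label{def:emv}
A Young measure $\mu$ with finite second moments is a \emph{local energy
measure-valued (emv) solution} of \eqref{eq:pde} if the following hold.
\begin{enumerate}
\item[(a)] We have $\xi\in\bm K$ almost everywhere.
\item[(b)] In case (RD), each $(y_i,z_{0,i},\ov z_i,f_i)$ is a parabolic jet.
In case (NS), each $(v_i,v_{0,i},\ov v_i,f^v_i)$ is a parabolic jet and each
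$(y_i,\ov z_i,f^y_i)$ is an elliptic jet.
\item[(c)] With $m=\av y$, we have in the sense of distributions
\begin{subequations}
\begin{gather}
\PP m=m,\qquad \partial_tm=\av{z_0},\qquad \partial_tm-\Delta m=\PP\av f,
\label{eq:G1}\\
\frac12\frac{\mathrm d}{\mathrm dt}\int_\Omega\av{|y|^2}
=\int_\Omega\av{y\cdot z_0}=\int_\Omega\av{y\cdot f-|\ov z|^2},\label{eq:G2}\\
\frac12\frac{\mathrm d}{\mathrm dt}\int_\Omega\av{|\ov z|^2}
=\int_\Omega\av{z_0\cdot f-|z_0|^2}.\label{eq:G3}
\end{gather}
\end{subequations}
\end{enumerate}
\end{definition}

In case (RD), condition (c) follows from (b). In both cases
$m\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$, and the integrals differentiated in
\eqref{eq:G2} and \eqref{eq:G3} are absolutely continuous on $[0,T]$. We write
$\delta^{y}$ for the Dirac measure generated by a function $y$ and the relevant
derivatives. If $y$ is admissible, then $\delta^y$ is a local emv solution.

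To make the penalty linear, we use a second Young measure at the initial time.
Its variables $y^{(0)},\dots,y^{(4)}$ stand for $y(0),\dots,\nabla^4y(0)$.

\begin{definition}[Feasible pair]\label{def:pair}
Let $\mu$ be a local emv solution, and let $\mu^0$ be a Young measure
parametrized by $\Omega$ with finite second moments. The pair $(\mu,\mu^0)$ is
\emph{feasible} if
\begin{equation}\label{eq:ibp0}
\partial_l\av\beta_0=\sum_{j=0}^3\sum_I
\Bigl\langle\frac{\partial\beta}{\partial y^{(j)}_I}\,y^{(j+1)}_{I,l}\Bigr\rangle_0,
\qquad 1\le l\le n,
\end{equation}
for every polynomial $\beta(y^{(0)},\dots,y^{(3)})$ of degree at most two, and
if at $t=0$
\begin{equation}\label{eq:link}
m=\av{y^{(0)}}_0,\quad
\int_\Omega\av{|y|^2}=\int_\Omega\av{|y^{(0)}|^2}_0,\quad
\int_\Omega\av{|\ov z|^2}=\int_\Omega\av{|y^{(1)}|^2}_0 .
\end{equation}
\end{definition}

Here $I$ runs over the components of $y^{(j)}$. The relaxation of \eqref{eq:P}
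is
\begin{equation}\label{eq:R}
\begin{gathered}
\min_{(\mu,\mu^0)\text{ feasible}}\ J(\mu,\mu^0),\\
J(\mu,\mu^0)=\int_\Obs\av{|y-y_d|^2}
+\alpha\sum_{j=0}^4\int_\Omega\av{|y^{(j)}-\nabla^jy_b|^2}_0 .
\end{gathered}
\end{equation}
Its cost and constraints are affine in the measures. Every admissible solution
generates a feasible pair of Dirac measures with the same cost. We measure the
distance from a feasible pair to an admissible solution $\hat y$ by
\begin{equation}\label{eq:D}
D(\mu,\mu^0;\hat y)=\int_\Obs\av{|y-\hat y|^2}
+\alpha\sum_{j=0}^4\int_\Omega\av{|y^{(j)}-\nabla^j\hat y(0)|^2}_0 .
\end{equation}
We can now state the main results.

\begin{theorem}[Propagation of concentration]\label{thm:conc}
Let $\mu$ be a local emv solution. Suppose that the $y$-marginal of
$\mu_{(t,x)}$ is a Dirac mass for almost all $(t,x)$ in a nonempty open subset
of $Q$. Then $m=\av y$ solves \eqref{eq:pde}, and $\mu=\delta^m$ almost
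everywhere in $Q$.
\end{theorem}

\begin{theorem}[Absence of relaxation gap]\label{thm:gap}
Suppose that Assumption \ref{ass:delay} holds, and let $y^*$ be an interior
admissible solution. There are constants $\alpha_0>0$ and $C$, depending only
on $f,\bm K,T,t_0,\omega,y_b$ and $y^*$, such that the following hold whenever
$\alpha\in(0,\alpha_0]$ and $\|y_d-y^*\|^2_{L^2(\Obs)}\le\alpha$.
\begin{enumerate}
\item[(i)] Problem \eqref{eq:P} has a unique minimizer $y^\alpha$.
\item[(ii)] Every feasible pair satisfies
\begin{equation}\label{eq:growth}
J(\mu,\mu^0)\ge J(y^\alpha)+\tfrac12D(\mu,\mu^0;y^\alpha).
\end{equation}
Problems \eqref{eq:P} and \eqref{eq:R} have the same value, and the only
minimizer of \eqref{eq:R} is the pair generated by $y^\alpha$.
\item[(iii)] We have $\|y^\alpha(T)-y^*(T)\|_{H^1}\le C\sqrt\alpha$ and
$\|y^\alpha(0)-y^*(0)\|_{L^2}\le C|\log\alpha|^{-2}$.
\end{enumerate}
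\end{theorem}

\section{Proof of Theorem \ref{thm:conc}}\label{sec:proof1}

Let $\mu$ be a local emv solution. We compare it with a \emph{reference}
$\hat y$, which is either an admissible solution or the mean $m$. We set
$\hat f=f(t,x,\hat y,\nabla\hat y)$ in the first case and $\hat f=\av f$ in the
second, and define
\[
w=y-\hat y,\quad w_0=z_0-\partial_t\hat y,\quad \ov w=\ov z-\nabla\hat y,\quad
\tilde f=f-\hat f,\quad \tilde\xi=\xi-\xi^{\hat y}.
\]
From each jet of Definition \ref{def:emv} we subtract the jet generated by the
corresponding component of $\hat y$ or $\curl\hat y$. We call the results
\emph{error jets}. For fixed $t$, let $(\cdot,\cdot)$ and $\|\cdot\|$ denote the
inner product and norm of $L^2(\ud\mu_{(t,x)}\ud x)$. We set
\[
a(t)=\|w\|^2,\qquad b(t)=\|w\|^2+\|\ov w\|^2,\qquad G=\tilde f+w .
\]

\begin{lemma}\label{lem:error}
The error jets are jets, and their sources satisfy
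$\av{F^2}\le C\av{|\tilde\xi|^2}$. The functions $a$ and $b$ are absolutely
continuous, and
\begin{equation}\label{eq:ab}
\tfrac12a'=(w,w_0)=(w,G)-b,\quad \tfrac12b'=(w_0,G)-\|w_0\|^2,\quad
\|G\|^2\le Ca+2L^2b .
\end{equation}
\end{lemma}
\begin{proof}
For a quadratic form $B$, a random vector $Z$ and a deterministic vector
$\hat Z$,
\begin{equation}\label{eq:split}
\av{B(Z-\hat Z)}=\av{B(Z)}-B(\av Z)+B(\av Z-\hat Z).
\end{equation}
Let $Z$ be a jet. By \eqref{eq:J1}, $\av Z$ is the jet generated by $\av u$.
Indeed $\Delta\av u\in L^2(Q)$, so $\av u$ has the required regularity. Hence
each of the three terms on the right of \eqref{eq:split} satisfies
\eqref{eq:J2}--\eqref{eq:J5}, and so does the left-hand side.

The same argument applies to \eqref{eq:G2} and \eqref{eq:G3}, because $m$,
$m-\hat y$ and their time derivatives lie in the range of $\PP$. These two
identities therefore hold for $(w,w_0,\ov w,\tilde f)$. This gives the
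equalities in \eqref{eq:ab}.

All sources are Lipschitz functions of $\xi$ on the convex set $\bm K$. If
$\hat y$ is a solution, this gives $\av{F^2}\le C\av{|\tilde\xi|^2}$ and
$\|\tilde f\|\le C\|w\|+L\|\ov w\|$. If $\hat y=m$, then
$\xi^m=\av\xi\in\bm K$. The same bounds follow, since the variance of a source
is at most its mean squared distance to its value at $\av\xi$.
\end{proof}

The next lemma is the logarithmic convexity argument of \cite{an,bt}. It uses
only \eqref{eq:ab}, and we will apply it to the adjoint state as well.

\begin{lemma}\label{lem:logconv}
Let $0\le a\le b$ be absolutely continuous on $[0,\tau]$. Suppose that for
almost every $t$ there are vectors $w,w_0,G$ of a Hilbert space such that
$a=\|w\|^2$ and \eqref{eq:ab} holds.
\begin{enumerate}
\item[(i)] We have $b'+\|w_0\|^2\le Cb$. For $s\le t$, we have $b(t)\le Cb(s)$
and $a(t)+(t-s)b(t)\le Ca(s)$.
\item[(ii)] Either $a\equiv0$, or $a>0$ on $[0,\tau]$ and
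\[
\frac1C\,\frac{b(\tau)}{a(\tau)}-C\le\log\frac{a(0)}{a(\tau)}
\le C\,\frac{b(0)}{a(0)} .
\]
\item[(iii)] If $L^2\tau\le9/64$, then
$a(t)\le Ca(0)^{1-\theta}a(\tau)^\theta$ for $\theta=\frac{4t}{5\tau}$. The
same holds for $\theta=1-\frac{5(\tau-t)}{4\tau}$ when this number is
nonnegative.
\end{enumerate}
\end{lemma}
\begin{proof}
Young's inequality in \eqref{eq:ab} gives $b'+\|w_0\|^2\le Cb$ and
$a'+b\le Ca$. Statement (i) follows from Gr\"onwall's inequality and
$(t-s)b(t)\le C\int_s^tb$. In particular, $a(0)=0$ implies $a\equiv0$.

Suppose that $a(0)>0$. As long as $a>0$, let $\lambda=b/a\ge1$ and
$d=-(\log a)'$. By \eqref{eq:ab},
\[
b'=-2\|w_0-\tfrac12G\|^2+\tfrac12\|G\|^2,\qquad
(w,w_0-\tfrac12G)=\tfrac12(w,G)-b .
\]
The Cauchy--Schwarz inequality gives
$2a\|w_0-\frac12G\|^2\ge2b^2-2b(w,G)=-a'b$. Hence
$ab'-a'b\le\frac12a\|G\|^2$, which yields $\lambda'\le C+L^2\lambda$. Moreover,
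$|d-2\lambda|=2|(w,G)|/a\le C\sqrt\lambda$. Thus, for $s\le t$,
\begin{equation}\label{eq:freq}
\lambda(t)\le e^{L^2\tau}\lambda(s)+C,\qquad
|d-2\lambda|\le\tfrac1{20}\lambda+C .
\end{equation}
So $d$ is bounded and $a$ cannot reach zero. Integrating $d$ over $(0,\tau)$
gives (ii).

If $L^2\tau\le9/64$, then $\frac{41}{39}e^{L^2\tau}<\frac54$. Since $d\ge-C$,
\eqref{eq:freq} gives $d(s')\le\frac54d(s)+C$ for almost all $s<s'$. Let
$I_1=\int_0^td$ and $I_2=\int_t^\tau d$, and note that $I_1,I_2\ge-C$.
Integrating over $s<t<s'$ gives $tI_2\le\frac54(\tau-t)I_1+C$. Therefore
\[
t(I_1+I_2)\le\tfrac54\tau I_1+C,\qquad
\tau I_2\le\tfrac54(\tau-t)(I_1+I_2)+C .
\]
For both values of $\theta$, this yields $I_1\ge\theta(I_1+I_2)-C$. Since
$a(t)=a(0)e^{-I_1}$ and $a(\tau)=a(0)e^{-I_1-I_2}$, (iii) follows.
\end{proof}

\begin{lemma}\label{lem:dirac}
If $a$ vanishes at some time in $[0,T]$, then $\mu=\delta^{\hat y}$.
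\end{lemma}
\begin{proof}
By Lemma \ref{lem:logconv}, $a\equiv0$, then $b\equiv0$, and then $w_0=0$. This
settles case (RD). In case (NS), the error jets $(u,u_0,\ov u,F)$ of the
vorticity have $u=0$, because $u$ is linear in $\ov w$. Identity \eqref{eq:J3}
gives $\ov u=0$. Hence $\tilde\xi=0$ and $F=0$, and \eqref{eq:J5} gives
$u_0=0$.
\end{proof}

We turn to propagation in space. A jet need not come from a function.
Nevertheless, it satisfies every quadratic identity of first order that
functions satisfy.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $B(t,x;u,u_0,\ov u,F)$ be a quadratic form without $F^2$ term, whose
coefficients are smooth and compactly supported in $Q$. If $\varepsilon=0$,
assume that $B$ does not involve $u_0$. Suppose that
\[
\int_QB(t,x;u,\partial_tu,\nabla u,\varepsilon\partial_tu-\Delta u)=0
\qquad\text{for all smooth }u .
\]
Then $\int_Q\av B=0$ for every parabolic jet if $\varepsilon=1$, and for every
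elliptic jet if $\varepsilon=0$.
\end{lemma}
\begin{proof}
Testing one of \eqref{eq:J2}--\eqref{eq:J5} against a smooth compactly
supported function produces a form that satisfies both the hypothesis and the
conclusion. By subtracting such forms from $B$, we first remove the terms $Fu$,
$F\ov u$ and $Fu_0$, using \eqref{eq:J3}--\eqref{eq:J5}. We then remove $uu_0$
and $u\ov u$, using \eqref{eq:J2}.

What remains is $A(u_0,\ov u)+cu^2$, where $A$ is a quadratic form, and it
still satisfies the hypothesis. Take $u=\chi\cos(\rho\,k\cdot(t,x))$ with
$\chi$ of small support, divide by $\rho^2$ and let $\rho\to\infty$. We obtain
$\int\chi^2A(k)=0$ for all $k$ and $\chi$. Hence $A=0$, and then $c=0$.
\end{proof}

The estimate of Fursikov and Imanuvilov \cite{fi} can be derived from one such
identity and from pointwise inequalities. It therefore holds for jets.

\begin{lemma}[Carleman estimate]\label{lem:carleman}
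Let $\omega'\subset\Omega$ be open and nonempty, let $0<s_0<s_1<T$, and set
$\ell(t)=((t-s_0)(s_1-t))^{-1}$. There are a smooth negative function $\Psi$ on
$\Omega$ and a constant $C$ with the following property. For $\sigma\ge C$ and
$\varphi=\sigma\ell\Psi$, every parabolic or elliptic jet satisfies
\begin{multline*}
\int_{s_0}^{s_1}\!\!\int_\Omega e^{2\varphi}
\av{(\sigma\ell)^3u^2+\sigma\ell|\ov u|^2}\\
\le C\int_{s_0}^{s_1}\!\!\int_\Omega e^{2\varphi}\av{F^2}
+C\int_{s_0}^{s_1}\!\!\int_{\omega'}e^{2\varphi}
\av{(\sigma\ell)^3u^2+\sigma\ell|\ov u|^2}.
\end{multline*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:carleman}.
\end{proof}

\begin{lemma}[Observability]\label{lem:obs}
Let $0\le\tau_0<\tau_1\le T$, and let $\omega\subset\Omega$ be open and
nonempty. Then
\[
\sup_{\tau_1\le t\le T}b(t)\le
C\int_{\tau_0}^{\tau_1}\!\!\int_\omega\av{|w|^2}.
\]
\end{lemma}
\begin{proof}
Denote the last integral by $E$. Choose $\tau_0<s_0<s_1<\tau_1$ and a nonempty
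open set $\omega'\Subset\omega$. Choose also
$\chi\in C_c^\infty((\tau_0,\tau_1)\times\omega;[0,1])$ equal to $1$ on
$(s_0,s_1)\times\omega'$.

We add the estimates of Lemma \ref{lem:carleman} over all error jets. The
left-hand side controls $\sigma\ell e^{2\varphi}\av{|\tilde\xi|^2}$. By Lemma
\ref{lem:error}, the source terms are absorbed once $\sigma$ is fixed large
enough. The weight $\ell^3e^{2\varphi}$ is bounded, and $e^{2\varphi}$ is
bounded below on any compact subinterval $S$ of $(s_0,s_1)$. Fixing such an
$S$, we get
\begin{equation}\label{eq:loc}
\int_Sb\le C\int_Q\chi^4\av{|\tilde\xi|^2}.
\end{equation}
We claim that the right-hand side is at most $CE$.

In case (RD), we test \eqref{eq:J3} against $\chi^2$, use \eqref{eq:J2}, and
sum over the components. This gives
\[
\int_Q\chi^2\av{|\ov w|^2}\le CE+C\int_Q\chi\av{|w||\ov w|}
+\int_Q\chi^2\av{|w||\tilde f|}.
\]
The claim follows from Young's inequality and Lemma \ref{lem:error}.

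In case (NS), let $\tilde v=\ov v-\nabla\curl\hat y$. The vorticity error is
bounded by $C|\ov w|$. We test \eqref{eq:J3} against $\chi^4$ for the vorticity
jets and against $\chi^2$ for the elliptic jets, whose sources are linear in
$\tilde v$. For every $\eta>0$, Young's inequality gives
\[
\int_Q\chi^4\av{|\tilde v|^2}\le CE+C\int_Q\chi^2\av{|\ov w|^2},\qquad
\int_Q\chi^2\av{|\ov w|^2}\le C_\eta E+\eta\int_Q\chi^4\av{|\tilde v|^2}.
\]
The claim follows by taking $\eta$ small.

Finally, $b(t)\le Cb(s)$ for $s\in S$ and $t\ge\tau_1$. We average over $s$ and
use \eqref{eq:loc}.
\end{proof}

To prove Theorem \ref{thm:conc}, take $\hat y=m$. By hypothesis, $w=0$ on some
cylinder $(\tau_0,\tau_1)\times\omega$. Lemma \ref{lem:obs} gives
$a(\tau_1)=0$, and Lemma \ref{lem:dirac} gives $\mu=\delta^m$. Thus
$\av f=f(t,x,m,\nabla m)$, and \eqref{eq:G1} is the equation \eqref{eq:pde} for
$m$. \qed

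\section{Proof of Theorem \ref{thm:gap}}\label{sec:proof2}

Throughout this section, Assumption \ref{ass:delay} holds and $\alpha$ is
small. We write
\[
\Lambda=\log(1/\alpha),\qquad t_1=\min\{\tfrac98t_0,T\},
\]
so that $L^2t_1\le9/64$. We will see that the gap is controlled by
$\int\|p\|_{L^\infty}b\ud t$, where $p$ is the adjoint state. The next two
lemmas bound the two factors.

\begin{lemma}\label{lem:forward}
Let $(\mu,\mu^0)$ be feasible, let $\hat y$ be admissible, and set
$D=D(\mu,\mu^0;\hat y)$. Then $b(T)\le CD$, $a(0)\le C\Lambda^{-4}D/\alpha$,
and
\begin{equation}\label{eq:bdecay}
b(t)\le C\Lambda^{-3}\alpha^{2t/(3t_0)}\,D/\alpha,\qquad 0\le t\le t_0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $w^{(j)}=y^{(j)}-\nabla^j\hat y(0)$ and
$A_j=\int_\Omega\av{|w^{(j)}|^2}_0$. By \eqref{eq:ibp0}, we have $m(0)\in H^4$
and $\av{y^{(j)}}_0=\nabla^jm(0)$. By \eqref{eq:split}, the identities
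\eqref{eq:ibp0} also hold for the $w^{(j)}$, and \eqref{eq:link} gives
$a(0)=A_0$ and $b(0)=A_0+A_1$.

Apply \eqref{eq:ibp0} to $\beta=w^{(j-1)}_Iw^{(j)}_{I,l}$, sum over $I$ and
$l$, and integrate. This gives $A_j^2\le nA_{j-1}A_{j+1}$ for $j=1,2,3$, and
hence $A_1^4\le n^6A_0^3A_4$.

If $D=0$, then $a$ and $b$ vanish. Otherwise we divide $a$, $b$ and the $A_j$
by $D/\alpha$, which preserves all the inequalities used below. The bounds just
proved and Lemma \ref{lem:obs} then read
\begin{equation}\label{eq:ends}
b(0)\le Ca(0)^{3/4},\qquad a(t)\le b(t)\le C\alpha\quad\text{for }t\ge t_1 .
\end{equation}

Suppose that $a(0)>\sqrt\alpha$. Lemma \ref{lem:logconv}(ii) on $[0,t_1]$ gives
\[
\tfrac12\Lambda-C\le C\,b(0)/a(0)\le Ca(0)^{-1/4}.
\]
Thus $a(0)\le C\Lambda^{-4}$, and this bound also holds when
$a(0)\le\sqrt\alpha$.

Now apply Lemma \ref{lem:logconv}(iii) with
$\theta=\frac{4t}{5t_1}\ge\frac{32t}{45t_0}$. Since
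$\Lambda^4\alpha\le\alpha^{15/16}$, we find
\[
a(t)\le C\Lambda^{-4}(\Lambda^4\alpha)^\theta
\le C\Lambda^{-4}\alpha^{2t/(3t_0)},\qquad 0\le t\le t_0 .
\]
For $t\ge1/\Lambda$, Lemma \ref{lem:logconv}(i) gives
$b(t)\le C\Lambda a(t-1/\Lambda)$. For $t\le1/\Lambda$, it gives
$b(t)\le Cb(0)\le C\Lambda^{-3}$. Since $\alpha^{-1/\Lambda}=e$, both bounds
imply \eqref{eq:bdecay}.
\end{proof}

Let $\hat y$ be a stationary solution with $J(\hat y)\le\Gamma\alpha$ for a
given $\Gamma>0$. From now on, constants may depend on $\Gamma$ and $y_b$. By
Proposition \ref{prop:standard}(i), $\hat y$ is bounded in $C([0,T];C^2)$. Let
$f_y$ and $f_{\ov z}$ denote the derivatives of $f$ along $\hat y$. They are
bounded, together with their spatial gradients. The adjoint state $p=\PP p$
solves
\[
-\partial_tp-\Delta p=\PP\bigl(f_y^Tp-\dv(f_{\ov z}^Tp)
+\mathbf 1_\Obs(\hat y-y_d)\bigr),\qquad p(T)=0 .
\]
Since $\|\hat y-y_d\|^2_{L^2(\Obs)}\le\Gamma\alpha$, the linear energy estimate
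gives
\begin{equation}\label{eq:pcrude}
\sup_t\|p(t)\|_{H^1}+\|p\|_{L^2(0,T;H^2)}\le C\sqrt\alpha .
\end{equation}
Let $h=\PP h\in L^2(0,T;H^2)\cap H^1(0,T;L^2)$ solve
\begin{equation}\label{eq:lin}
\partial_th-\Delta h=\PP(f_yh+f_{\ov z}\nabla h+r).
\end{equation}
Differentiating $\int_\Omega p\cdot h$ in time gives
\begin{equation}\label{eq:dual}
\int_\Obs(\hat y-y_d)\cdot h=\int_\Omega p(0)\cdot h(0)+\int_Qp\cdot r .
\end{equation}
Taking $r=0$, we see that stationarity means
\begin{equation}\label{eq:opt}
\int_\Omega p(0)\cdot h_0+\alpha\,(\hat y(0)-y_b,h_0)_{H^4}=0
\qquad\text{for all }h_0\in\PP H^4 .
\end{equation}
In particular, $\|p(0)\|_{H^{-4}}\le C\alpha$.

\begin{lemma}\label{lem:adjoint}
For $0\le t\le\frac45t_0$, we have
\[
\int_t^{t+1/\Lambda}\|p(s)\|_{L^\infty}\ud s\le
C\Lambda^2\alpha^{1-5t/(8t_0)} .
\]
\end{lemma}
\begin{proof}
The observation term vanishes before $t_0$. So $w(s)=p(t_0-s)$ satisfies
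\eqref{eq:ab} on $[0,t_0]$, with
\[
w_0=\partial_sw,\quad a=\|w\|_{L^2}^2,\quad b=\|w\|_{H^1}^2,\quad
G=w+f_y^Tw-\dv(f_{\ov z}^Tw).
\]
Indeed, $\|G\|_{L^2}\le C\|w\|_{L^2}+L\|\nabla w\|_{L^2}$. Lemma
\ref{lem:logconv} thus applies in reversed time.

Suppose that $\|p(0)\|_{L^2}>\alpha$. Part (ii) of that lemma and
\eqref{eq:pcrude} give $\|p(0)\|_{H^1}^2\le C\Lambda\|p(0)\|_{L^2}^2$. The
interpolation inequality
$\|p(0)\|_{L^2}^5\le C\|p(0)\|_{H^{-4}}\|p(0)\|_{H^1}^4$ then yields
\[
\|p(0)\|_{L^2}\le C\Lambda^2\alpha .
\]
This bound also holds when $\|p(0)\|_{L^2}\le\alpha$. For $t\le\frac45t_0$, the
second exponent in part (iii) gives
\begin{equation}\label{eq:pgrow}
\|p(t)\|_{L^2}\le C\|p(t_0)\|_{L^2}^{5t/(4t_0)}\|p(0)\|_{L^2}^{1-5t/(4t_0)}
\le C\Lambda^2\alpha^{1-5t/(8t_0)} .
\end{equation}
For $t\ge\frac45t_0$, the same final bound follows from \eqref{eq:pcrude}.

Finally, let $t\le\frac45t_0$, so that $t+2/\Lambda\le t_0$. The equation gives
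$\|p\|_{H^2}\le C(\|\partial_tp\|_{L^2}+\|p\|_{H^1})$ before $t_0$. Hence, by
part (i),
\[
\int_t^{t+1/\Lambda}\|p\|_{H^2}^2\ud s\le C\|p(t+1/\Lambda)\|_{H^1}^2
\le C\Lambda\|p(t+2/\Lambda)\|_{L^2}^2 .
\]
We conclude with the Cauchy--Schwarz inequality, the embedding
$H^2\subset L^\infty$ and \eqref{eq:pgrow}.
\end{proof}

The following certificate of global optimality makes no reference to a true
solution.

\begin{proposition}\label{prop:cert}
Suppose that Assumption \ref{ass:delay} holds. For every $\Gamma>0$ there is
$\alpha_1>0$, independent of $y_d$, with the following property. If
$\alpha\le\alpha_1$ and $\hat y$ is a stationary solution with
$J(\hat y)\le\Gamma\alpha$, then every feasible pair satisfies
\[
J(\mu,\mu^0)\ge J(\hat y)+\tfrac12D(\mu,\mu^0;\hat y).
\]
\end{proposition}
\begin{proof}
Let $D=D(\mu,\mu^0;\hat y)$. By \eqref{eq:G1}, the function $h=m-\hat y$ solves
\eqref{eq:lin} with
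\[
r=\av{\tilde f-f_yw-f_{\ov z}\ov w}.
\]
Taylor's formula on $\bm K$ gives $\|r(t)\|_{L^1}\le Cb(t)$. Moreover,
$h(0)\in\PP H^4$. We expand the squares in \eqref{eq:R} and use \eqref{eq:dual}
and \eqref{eq:opt}:
\begin{align*}
J(\mu,\mu^0)-J(\hat y)
&=D+2\int_\Obs(\hat y-y_d)\cdot h+2\alpha(\hat y(0)-y_b,h(0))_{H^4}\\
&=D+2\int_Qp\cdot r\ \ge\ D-C\int_0^T\|p(t)\|_{L^\infty}b(t)\ud t .
\end{align*}

Cover $[0,\frac45t_0]$ by the intervals $[i/\Lambda,(i+1)/\Lambda]$ with
$0\le i\le\frac45t_0\Lambda$. Lemmas \ref{lem:forward} and \ref{lem:adjoint},
together with $\frac23-\frac58=\frac1{24}$, give
\[
\int_0^{4t_0/5}\|p\|_{L^\infty}b\ud t
\le\frac{CD}{\Lambda}\sum_{i\ge0}e^{-i/(24t_0)}\le\frac{CD}{\Lambda}.
\]
For $t\ge\frac45t_0$, we have
$b(t)\le Cb(\frac45t_0)\le C\alpha^{8/15}D/\alpha$. Hence \eqref{eq:pcrude}
gives
\[
\int_{4t_0/5}^T\|p\|_{L^\infty}b\ud t\le C\alpha^{1/30}D .
\]
It remains to choose $\alpha_1$ so that
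$C(\Lambda^{-1}+\alpha^{1/30})\le\frac12$.
\end{proof}

We now prove Theorem \ref{thm:gap}. Let $y^\alpha$ be any minimizer of
\eqref{eq:P}, which exists by Proposition \ref{prop:standard}(ii). Then
\[
J(y^\alpha)\le J(y^*)\le\Gamma\alpha,\qquad
\Gamma=1+\|y^*(0)-y_b\|_{H^4}^2 .
\]
By the triangle inequality, the pair generated by $y^\alpha$ satisfies
$D(\cdot\,;y^*)\le C\alpha$. Apply Lemma \ref{lem:forward} to this pair with
reference $y^*$. This proves (iii), and with Lemma \ref{lem:logconv}(i) it
gives $\sup_t\|y^\alpha-y^*\|_{H^1}^2\le C\Lambda^{-3}$.

The difference $y^\alpha-y^*$ is also bounded in $C([0,T];H^4)$. By
interpolation, it tends to zero in $C([0,T];C^2)$ as $\alpha\to0$, uniformly in
$y_d$. Since $y^*$ is interior, so is $y^\alpha$ for small $\alpha$. By
Proposition \ref{prop:standard}(iii), $y^\alpha$ is stationary. Proposition
\ref{prop:cert} now gives \eqref{eq:growth}.

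The pair generated by $y^\alpha$ is feasible, so \eqref{eq:P} and \eqref{eq:R}
have the same value. Any minimizer of \eqref{eq:R} has
$D(\mu,\mu^0;y^\alpha)=0$. Hence $\mu^0$ is the Dirac measure generated by
$y^\alpha(0)$, and $a(0)=0$. Lemma \ref{lem:dirac} gives
$\mu=\delta^{y^\alpha}$, which proves (ii). Every minimizer of \eqref{eq:P}
generates a minimizer of \eqref{eq:R}, which proves (i). \qed

\section{Relation to occupation measure relaxations}\label{sec:occupation}

Problem \eqref{eq:R} is a linear program in three nonnegative measures. The
first two are the restrictions of $\ud\mu_{(t,x)}\ud x\ud t$ to $\Obs$ and to
$Q\setminus\Obs$, and the third is $\ud\mu^0_x\ud x$. Their marginals in
$(t,x)$ or $x$ are prescribed.

We represent $\Omega$ by the coordinates $(\cos x_l,\sin x_l)$, and the word
polynomial refers to these coordinates. It suffices to test the distributional
identities against polynomials vanishing at $t=0$ and $t=T$. The projection
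$\PP$ is expressed by using divergence-free fields and gradients as test
functions. The conditions \eqref{eq:link} are expressed by test functions in
\eqref{eq:G1}--\eqref{eq:G3} that do not vanish at $t=0$. For polynomial data,
this is a generalized moment problem of the kind treated in \cite{khl}.

\begin{corollary}\label{cor:sos}
In the setting of Theorem \ref{thm:gap}, suppose that $f$, $y_d$ and $y_b$ are
polynomial and that $\bm K$ is a ball. Restrict all variables to a ball of
sufficiently large radius, which may depend on $\alpha$. Then the values of the
moment-SOS hierarchy for \eqref{eq:R} converge to $J(y^\alpha)$. Its optimal
pseudo-moments converge to the moments of the measures generated by $y^\alpha$.
\end{corollary}
\begin{proof}
Since $p(0)\in H^1$, \eqref{eq:opt} gives $y^\alpha(0)-\PP y_b\in H^9$. The
estimate of Appendix \ref{app:standard}, with $9$ in place of $4$, shows that
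$y^\alpha$ is bounded in $H^9$. All variables are therefore bounded along
$y^\alpha$, and for a large radius its measures remain feasible. In particular,
every relaxation has value at most $J(y^\alpha)$.

The ball constraints and the prescribed masses bound each pseudo-moment
uniformly in the relaxation order. By Putinar's theorem \cite{putinar}, every
limit point of optimal pseudo-moments is represented by measures on these
compact sets. They form a feasible pair of cost at most $J(y^\alpha)$. By
Theorem \ref{thm:gap}(ii), this pair is the one generated by $y^\alpha$.
\end{proof}

We finally compare our constraints with those of \cite{lffhk}, transposed to
the torus. For a scalar equation, the latter consist of
\eqref{eq:J1}--\eqref{eq:J3}, the integration-by-parts formulas for all
functions $\beta(y)$, and the dissipation identity \eqref{eq:G3} on $(0,T)$.
They contain neither \eqref{eq:J4} nor the local identity \eqref{eq:J5}. Their
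initial conditions become $\av y(0)=\av{y^{(0)}}_0$ and
$\av{y^2}(0)=\av{(y^{(0)})^2}_0$.

\begin{proposition}\label{prop:counter}
Let $N=1$, $f=y^2$ and $y^*=y_b=0$. Suppose that $0$ is interior to $\bm K$ and
that $\ov\omega\ne\Omega$. Use the constraints just listed, with
$\xi\in\bm K$ and \eqref{eq:ibp0}, in place of Definitions \ref{def:emv} and
\ref{def:pair}.
\begin{enumerate}
\item[(i)] There is a feasible measure that is concentrated on
$(0,T)\times\omega$ but not on all of $Q$.
\item[(ii)] For every small $\alpha$, there are observations with
$\|y_d\|_{L^2(\Obs)}^2=\alpha$ for which the relaxed value is strictly lower
than the value of \eqref{eq:P}.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:counter}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Local energy and momentum identities give measure-valued solutions the backward
uniqueness and unique continuation properties of ordinary solutions. Under the
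assumptions of Theorem \ref{thm:gap}, they make the non-convex data
assimilation problem equivalent to a linear program on measures with
finite-dimensional supports. The variables of this program do not change as the
noise and the regularization decrease.

Several questions remain. We have only treated periodic boundary conditions,
and we have not studied the convergence rate of the hierarchy. The threshold
$\alpha_0$ depends on the observability constant and is not meant as a
practical estimate. Our comparison of the two rates in Section \ref{sec:proof2}
needs $t_0>0$ and Assumption \ref{ass:delay}. We do not know whether either
condition can be removed.

\begin{appendices}

\section{Proof of Proposition \ref{prop:standard}}\label{app:standard}

For an admissible solution, $y$ and $\nabla y$ are bounded in terms of $\bm K$.
Moser's composition estimate \cite[Chapter 13, Section 3]{taylor} therefore
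gives $\|f(t,\cdot,y,\nabla y)\|_{H^3}\le C(1+\|y\|_{H^4})$. The $H^4$ energy
estimate reads
\[
\frac{\mathrm d}{\mathrm dt}\|y\|_{H^4}^2+\|y\|_{H^5}^2\le C(1+\|y\|_{H^4}^2),
\]
which proves (i).

A minimizing sequence for \eqref{eq:P} is thus bounded in
$L^2(0,T;H^5)\cap H^1(0,T;H^3)$ and in $C([0,T];H^4)$. By the Arzel\`a--Ascoli
theorem, a subsequence converges in $C([0,T];C^2)$. The limit is admissible,
and $J$ is lower semicontinuous along the subsequence. This proves (ii).

Since $H^3$ is an algebra, the map
$y\mapsto(\partial_ty-\Delta y-\PP f(t,x,y,\nabla y),\,y(0))$ is of class $C^1$
from $L^2(0,T;\PP H^5)\cap H^1(0,T;\PP H^3)$ to
$L^2(0,T;\PP H^3)\times\PP H^4$. Its derivative is an isomorphism, by the
energy estimate for the linearized equation. The inverse function theorem and
the embedding $H^4\subset C^2$ give (iii). \qed

\section{Proof of Lemma \ref{lem:carleman}}\label{app:carleman}

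We follow the computation of \cite{fi}, using only a multiplier of first order.
Choose $\psi\in C^\infty(\Omega)$ with $\nabla\psi\ne0$ outside $\omega'$. For
instance, move the critical points of a Morse function into $\omega'$ by a
diffeomorphism. Fix $k>0$ such that
\begin{equation}\label{eq:k}
k|\nabla\psi|^2-2|\nabla^2\psi|\ge1\qquad\text{on }\Omega\setminus\omega'.
\end{equation}
Set
\[
\Psi=e^{k\psi}-e^{k(1+\max\psi)},\qquad
\gamma=\sigma\ell k^2e^{k\psi}|\nabla\psi|^2,\qquad
W=|\nabla\varphi|^2+\varepsilon\partial_t\varphi .
\]

Let $u$ be smooth, $F=\varepsilon\partial_tu-\Delta u$ and $U=e^\varphi u$.
Then $e^\varphi F=AU+SU$, where
\[
AU=\varepsilon\partial_tU+2\nabla\varphi\cdot\nabla U+U\Delta\varphi,\qquad
SU=-\Delta U-WU .
\]
The function $U$ vanishes to infinite order at $s_0$ and $s_1$. Integration by
parts over $(s_0,s_1)\times\Omega$ gives
\begin{align*}
\int SU\,AU&=\int2\nabla^2\varphi(\nabla U,\nabla U)
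+\bigl(\tfrac\varepsilon2\partial_tW+\nabla\varphi\cdot\nabla W
-\tfrac12\Delta^2\varphi\bigr)U^2,\\
\int\gamma U\,SU&=\int\gamma|\nabla U|^2
-\bigl(\gamma W+\tfrac12\Delta\gamma\bigr)U^2,\\
\int\gamma U\,AU&=-\int\bigl(\tfrac\varepsilon2\partial_t\gamma
+\nabla\varphi\cdot\nabla\gamma\bigr)U^2 .
\end{align*}
Let $MU=AU+\gamma U$. Pointwise,
\[
e^\varphi F\,MU=(MU)^2+SU\,AU+\gamma U\,SU-\gamma U\,AU-\gamma^2U^2 .
\]
Therefore
\begin{equation}\label{eq:carid}
\int e^\varphi F\,MU=\int(MU)^2+2\nabla^2\varphi(\nabla U,\nabla U)
+\gamma|\nabla U|^2+cU^2 .
\end{equation}
Since $|\ell'|\le C\ell^2$, $|\ell''|\le C\ell^3$ and $\ell\ge1/C$, the
coefficient $c$ satisfies, for $\sigma\ge1$,
\[
\bigl|c-2\nabla^2\varphi(\nabla\varphi,\nabla\varphi)
+\gamma|\nabla\varphi|^2\bigr|\le C\sigma^2\ell^3 .
\]

Expressed through $u$, $\partial_tu$, $\nabla u$ and $F$, identity
\eqref{eq:carid} has the form required in Lemma \ref{lem:transfer}. Its
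coefficients extend smoothly by zero outside $(s_0,s_1)$. Hence it holds for
every jet, with each integrand averaged, and with $\nabla U$ and $\partial_tU$
replaced by
\[
\ov U=e^\varphi(\ov u+u\nabla\varphi),\qquad
U_0=e^\varphi(u_0+u\partial_t\varphi).
\]

The remaining estimates are pointwise. First,
$e^\varphi F\,MU-(MU)^2\le\frac14e^{2\varphi}F^2$. Next,
\[
\nabla\varphi=\sigma\ell ke^{k\psi}\nabla\psi,\qquad
\nabla^2\varphi=\sigma\ell ke^{k\psi}
(k\nabla\psi\otimes\nabla\psi+\nabla^2\psi).
\]
Outside $\omega'$, \eqref{eq:k} therefore gives
\begin{align*}
2\nabla^2\varphi(\ov U,\ov U)+\gamma|\ov U|^2
&\ge\sigma\ell ke^{k\psi}|\ov U|^2,\\
c&\ge\sigma\ell ke^{k\psi}|\nabla\varphi|^2-C\sigma^2\ell^3
\ge(\sigma\ell)^3/C,
\end{align*}
provided that $\sigma$ is large. On $\omega'$, the last three terms of
\eqref{eq:carid} are bounded in absolute value by
$C(\sigma\ell|\ov U|^2+(\sigma\ell)^3U^2)$. Finally,
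$|\ov U|^2+(\sigma\ell)^2U^2$ is comparable to
$e^{2\varphi}(|\ov u|^2+(\sigma\ell)^2u^2)$, uniformly in $\sigma$. The lemma
follows. \qed

\section{Proof of Proposition \ref{prop:counter}}\label{app:counter}

Choose a small ball with center $x_0$ and radius $R$ that is disjoint from
$\omega$. Let $s=(R^2-|x-x_0|^2)_+$ and $\zeta_0=s^6$. Then
\[
\Delta\zeta_0+\kappa_0\zeta_0
=s^4\bigl(120R^2-(120+12n)s+\kappa_0s^2\bigr)\ge0
\]
for some $\kappa_0>0$. For $\kappa\ge\kappa_0+2T+2$, set $k(t)=\kappa-2t$ and
$\zeta=e^{-\kappa t+t^2}\zeta_0$, so that $\partial_t\zeta=-k\zeta$. For small
$\eta>0$, let $m$ solve
\[
\partial_tm-\Delta m=m^2+\eta^2\zeta^2,\qquad m(0)=0 .
\]
Then $m$, $\nabla m$ and $\partial_tm$ are $O(\eta^2)$ uniformly. Let
$\sigma_1,\sigma_2,\sigma_3$ be independent uniform signs, and let $e_1$ be the
first coordinate vector. Define $\mu_{(t,x)}$ as the law of
\begin{align*}
y&=m+\eta\sigma_1\zeta,\\
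z_0&=\partial_tm+\eta\sigma_1\partial_t\zeta
+\eta\sigma_2\zeta\sqrt{1-\partial_tm},\\
\ov z&=\nabla m+\eta\sigma_1\nabla\zeta
+\eta\sigma_3\sqrt{\zeta(\Delta\zeta+(k+2m)\zeta)}\;e_1 .
\end{align*}
Let $\mu^0$ be the law of $\eta\sigma_1\zeta_0$ and its derivatives.

For small $\eta$, we have $\xi\in\bm K$. The terms in $\sigma_2$ and $\sigma_3$
are centered and independent of $y$. Hence the integration-by-parts formulas,
\eqref{eq:J1} and the initial conditions hold. After subtracting the identities
satisfied by $m$, \eqref{eq:J3} and \eqref{eq:G3} become
\begin{gather*}
\tfrac12(\partial_t-\Delta)\operatorname{Var}y+\operatorname{Var}\ov z
=\operatorname{Cov}(y,y^2),\\
\frac12\frac{\mathrm d}{\mathrm dt}\int_\Omega\operatorname{Var}\ov z
+\int_\Omega\operatorname{Var}z_0=\int_\Omega\operatorname{Cov}(z_0,y^2).
\end{gather*}
Both hold, because
\begin{gather*}
\operatorname{Var}y=\eta^2\zeta^2,\qquad
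\operatorname{Var}z_0=\eta^2(k^2+1-\partial_tm)\zeta^2,\\
\operatorname{Var}\ov z=\eta^2\bigl(\tfrac12\Delta(\zeta^2)+(k+2m)\zeta^2\bigr),\\
\operatorname{Cov}(y,y^2)=2\eta^2m\zeta^2,\qquad
\operatorname{Cov}(z_0,y^2)=-2\eta^2km\zeta^2 .
\end{gather*}
The measure $\mu_{(t,x)}$ is a Dirac mass exactly where $\zeta=0$. This proves
(i).

For (ii), consider the equation $-\partial_tp-\Delta p=\rho$ with $p(T)=0$,
where $\rho$ is supported in $\Obs$. Fix $t'\in(t_0,T)$ and take
$\rho=\mathbf 1_\omega$ on $(t',T)$, so that $p(t')>0$. The heat equation on
the torus can be driven to zero in any positive time by an $L^2$ control
supported in $\omega$ \cite{lr}. We can therefore choose $\rho$ on $(t_0,t')$
so that $p(t_0)=0$. Then $p(0)=0$.

The function $\kappa\mapsto\int_Qp\zeta^2$ is the Laplace transform of a
nonzero function with compact support. It is thus nonzero for some
$\kappa\ge\kappa_0+2T+2$, which we fix. After multiplying $\rho$ by a constant,
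we have $\|\rho\|_{L^2}=1$ and $c_0:=\int_Qp\zeta^2>0$.

Let $y_d=\sqrt\alpha\,\rho$. Since $p(0)=0$, the zero solution is stationary,
and $J(0)=\alpha$. Here $L=0$, so Proposition \ref{prop:cert} shows that the
value of \eqref{eq:P} is $\alpha$ when $\alpha$ is small. On the other hand,
\[
\int_\Obs\rho m=\int_Qp\,(m^2+\eta^2\zeta^2)=c_0\eta^2+O(\eta^4),
\]
and $\zeta$ vanishes on $\Obs$. Hence
\[
J(\mu,\mu^0)=\alpha-\eta^2\bigl(2c_0\sqrt\alpha
-\alpha\|\zeta_0\|_{H^4}^2\bigr)+O(\eta^4).
\]
This is less than $\alpha$ if first $\alpha$ and then $\eta$ are taken small
enough. \qed

\end{appendices}

\begin{thebibliography}{99}

\bibitem{an} S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems
for solutions of differential equations in a Hilbert space. \emph{Comm. Pure
Appl. Math.} 20, 1967.

\bibitem{adh} A. Ahmad Ali, K. Deckelnick and M. Hinze. Global minima for
semilinear optimal control problems. \emph{Comput. Optim. Appl.} 65, 2016.

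\bibitem{aps} G. S. Alberti, R. Petit and S. Sanna. A convex lifting approach
for the Calder\'on problem. arXiv:2507.00645, 2025.

\bibitem{bt} C. Bardos and L. Tartar. Sur l'unicit\'e r\'etrograde des
\'equations paraboliques et quelques questions voisines. \emph{Arch. Rational
Mech. Anal.} 50, 1973.

\bibitem{cmns} C. Cardoen, S. Marx, A. Nouy and N. Seguin. A moment approach
for entropy solutions of parameter-dependent hyperbolic conservation laws.
\emph{Numer. Math.} 156, 2024.

\bibitem{chms} S. P. Chhatoi, D. Henrion, S. Marx and N. Seguin. Optimizing
quasi-dissipative evolution equations with the moment-SOS hierarchy.
arXiv:2412.07361, 2024.

\bibitem{capt} D. Cifuentes, S. Agarwal, P. A. Parrilo and R. R. Thomas. On the
local stability of semidefinite relaxations. \emph{Math. Program.} 193, 2022.

\bibitem{cox} G. Cox. (Non)uniqueness of critical points in variational data
assimilation. \emph{Physica D} 300, 2015.

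\bibitem{dls} C. De Lellis and E. Spadaro. $Q$-valued functions revisited.
\emph{Mem. Amer. Math. Soc.} 211, 2011.

\bibitem{ekn} H. W. Engl, K. Kunisch and A. Neubauer. Convergence rates for
Tikhonov regularisation of non-linear ill-posed problems. \emph{Inverse
Problems} 5, 1989.

\bibitem{fl} C. Fabre and G. Lebeau. Prolongement unique des solutions de
l'\'equation de Stokes. \emph{Comm. Partial Differential Equations} 21, 1996.

\bibitem{ft} G. Fantuzzi and I. Tobasco. Sharpness and non-sharpness of
occupation measure bounds for integral variational problems. arXiv:2207.13570,
2022.

\bibitem{fi} A. V. Fursikov and O. Yu. Imanuvilov. \emph{Controllability of
Evolution Equations}. Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{hkkr} D. Henrion, M. Korda, M. Kru\v{z}\'ik and R. Rios-Zertuche.
Occupation measure relaxations in variational problems: the role of convexity.
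arXiv:2303.02434, 2023.

\bibitem{klibanov} M. V. Klibanov. Carleman weight functions for solving
ill-posed Cauchy problems for quasilinear PDEs. \emph{Inverse Problems} 31,
2015.

\bibitem{khl} M. Korda, D. Henrion and J. B. Lasserre. Moments and convex
optimization for analysis and control of nonlinear partial differential
equations. arXiv:1804.07565, 2018.

\bibitem{kr} M. Korda and R. Rios-Zertuche. The gap between a variational
problem and its occupation measure relaxation. arXiv:2205.14132, 2022.

\bibitem{lasserre} J. B. Lasserre. Global optimization with polynomials and the
problem of moments. \emph{SIAM J. Optim.} 11, 2001.

\bibitem{lhpt} J. B. Lasserre, D. Henrion, C. Prieur and E. Tr\'elat. Nonlinear
optimal control via occupation measures and LMI-relaxations. \emph{SIAM J.
Control Optim.} 47, 2008.

\bibitem{lffhk} C. Lebarb\'e, \'E. Flayac, M. Fourni\'e, D. Henrion and
M. Korda. Concentration of measure-valued solutions for semilinear parabolic
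equations. arXiv:2605.23678, 2026.

\bibitem{lr} G. Lebeau and L. Robbiano. Contr\^ole exact de l'\'equation de la
chaleur. \emph{Comm. Partial Differential Equations} 20, 1995.

\bibitem{ldt} F.-X. Le Dimet and O. Talagrand. Variational algorithms for
analysis and assimilation of meteorological observations: theoretical aspects.
\emph{Tellus A} 38, 1986.

\bibitem{mwhl} S. Marx, T. Weisser, D. Henrion and J. B. Lasserre. A moment
approach for entropy solutions to nonlinear hyperbolic PDEs. \emph{Math.
Control Relat. Fields} 10, 2020.

\bibitem{nt} R. Nickl and E. S. Titi. On posterior consistency of data
assimilation with Gaussian process priors: the 2D Navier--Stokes equations.
\emph{Ann. Statist.} 52, 2024.

\bibitem{putinar} M. Putinar. Positive polynomials on compact semi-algebraic
sets. \emph{Indiana Univ. Math. J.} 42, 1993.

\bibitem{taylor} M. E. Taylor. \emph{Partial Differential Equations III:
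Nonlinear Equations}. Second edition, Springer, 2011.

\end{thebibliography}

\end{document}
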